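# Graphon based Clustering and Testing of Networks: Optimal Rates for Dense and Sparse Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Collections of networks often come without any correspondence between their vertices. We determine, up to constants, how far apart Lipschitz graphons must be for $m$ such networks, each with at least $n$ vertices, to be clustered without error. For dense graphs with a two-sided Lipschitz degree function, Sabanayagam, Vankadara and Ghoshdastidar required a separation much larger than $m^2\sqrt{\log n/n}$. We show that $\sqrt{\log m/n}$ is necessary and sufficient. For average degree of order $n\rho\ge1$ and $\log(10m)\le n^{1/5}$, the optimal separation is $\sqrt{\log m/n}+1/\kappa$, where $\kappa\log(1+\kappa/(n\rho))=\log n$. It is attained by a new graph distance that sorts vertices with signed weights, and it tends to zero even at bounded average degree. Without the degree assumption, $1/\kappa$ must be replaced by $\sqrt{\log(2n\rho)/(n\rho)}$. The case $m=2$ gives the optimal rates for two-sample testing.

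## 1 Introduction

In many applications, each observation is a whole network, such as a protein or the friendship graph of a school. The networks have different vertex sets, and one wishes to group those produced by the same mechanism. Graphons (Lovász, 2012) give a nonparametric model for this task: each network is sampled from a graphon, and a cluster consists of the networks that share one.

Mukherjee et al. (2017) clustered such networks by moment statistics. The work closest to ours is Sabanayagam et al. (2022), henceforth SVG, who compare the degree-sorted histograms of Chan & Airoldi (2014). They consider dense graphs from Lipschitz graphons with two-sided Lipschitz degrees, at mutual $L_2$-distance at least $\Delta$. Their Theorem 2 gives exact recovery with $n_0$ bins if $\Delta=\Omega(m/n_0)$ and $m^2n_0^2\log n/n\to0$. This requires
$$\Delta\gg m^2\sqrt{\log n/n}.$$
They leave open the optimal rates and the necessity of their assumptions.

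Later work includes clustering by motif densities (Azizpour et al., 2025) and a consistent joint sorting estimator (Sogan & Rebafka, 2026), whose authors single out very sparse networks as an open problem. Dan (2026) finds the number of unaligned graphs needed to distinguish a two-block model from an Erdős–Rényi model. Another benchmark comes from least squares graphon estimation (Gao et al., 2015; Klopp et al., 2017). For fixed $m$ and edge density of order $\rho$, it yields clustering at separation $\sqrt{\log(2n\rho)/(n\rho)}$, by exhaustive search. This bound does not vanish at bounded average degree, where Abbe et al. (2023) estimate the part of a graphon above the Kesten–Stigum threshold. To our knowledge, the optimal separation in the model of SVG was unknown, even for dense graphs.

**Contribution and organisation.** We find this separation, with matching lower bounds. The table shows its order at error probability $1/10$. All entries are capped at one, and the two sparse entries of the middle column assume $\log(10m)\le n^{1/5}$.

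| Regime | Assumptions of SVG | Lipschitz assumption only |
|---|---|---|
| $\rho=1$ | $\sqrt{\frac{\log m}{n}}$ | $\sqrt{\frac{\log (mn)}{n}}$ |
| $n\rho\ge\log n$ | $\sqrt{\frac{\log m}{n}}+\frac1{\sqrt{n\rho\log n}}$ | $\sqrt{\frac{\log m}{n}}+\sqrt{\frac{\log(2n\rho)}{n\rho}}$ |
| $n\rho$ bounded | $\frac{\log\log n}{\log n}$ | $1$ |

**1)** In Section 2, we prove an optimal deviation bound for the distance of SVG, and introduce a signed sorting distance for sparse graphs.

**2)** In Section 3, we prove the rates in the table. We also show that the optimal fraction of misclustered dense graphs is $\exp(-\Theta(n\Delta^2))$, up to constant factors.

**3)** In Section 4, we deduce the optimal rates for two-sample testing.

Section 5 discusses limitations, and the Appendix contains the full proofs.

## 2 Graph Distances based on Graphons

A graphon is a symmetric measurable function $w:[0,1]^2\to[0,1]$. Its degree function is $g(u)=\int_0^1w(u,v)\,dv$. Fix $n\ge2$ and a known $\rho\in[1/n,1]$. We write $G\sim w$ for a simple graph on at least $n$ vertices generated by
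$$U_i\overset{\rm iid}\sim\mathrm{Uniform}[0,1],\qquad G_{ij}\mid U\sim\mathrm{Bernoulli}(\rho\,w(U_i,U_j))\quad\text{independently for }i<j.$$
SVG study the case $\rho=1$.

**Assumption 1 (Lipschitz graphon).** The function $w$ is $L$-Lipschitz for the Euclidean norm.

**Assumption 2 (Increasing degree).** $g(v)-g(u)\ge\lambda(v-u)$ for all $u<v$, where $\lambda>0$.

Let $\mathcal L$ be the class of graphons satisfying Assumption 1, and $\mathcal D$ the class satisfying both. On $\mathcal D$ we use the $L_2$-distance. On $\mathcal L$, which has no canonical labelling, we use the pseudometric
$$\delta_2(w,w')=\inf_\varphi\|w-w'(\varphi(\cdot),\varphi(\cdot))\|_2,$$
where $\varphi$ ranges over measure-preserving bijections of $[0,1]$.

**Remark on the assumptions.** Since Assumption 1 makes $g$ Lipschitz, $\mathcal D$ is the class described by Assumptions 1–3 of SVG. Our lower bounds for $\mathcal D$ need the class to be rich enough, so we take $\lambda\le\min\{L,1\}/6$. The upper bounds hold for every $\lambda>0$.

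The two distances are equivalent on $\mathcal D$, so the columns of the table are comparable. Indeed, suppose $\varphi$ achieves the value $x$ above. Jensen's inequality and monotone rearrangement give $\|g-g'\|_2\le\|g-g'\circ\varphi\|_2\le x$, where $g'$ is the degree function of $w'$. Hence $\lambda\|\varphi-\mathrm{id}\|_2\le2x$, and $\|w-w'\|_2\le(1+2\sqrt2L/\lambda)x$.

**Notation.** Positive constants $c,C,C_1$, and those hidden in $\asymp$, depend only on $L$ and $\lambda$ and may change between occurrences. We write $[k]=\{1,\dots,k\}$.

### 2.1 Sorting distance

Let $\rho=1$ and $k=\lfloor\sqrt n\rfloor$. Given a graph with $N\ge n$ vertices, sort them by increasing degree, breaking ties arbitrarily. Form $k$ consecutive blocks of $h=\lfloor N/k\rfloor$ vertices and drop the remainder. Let $A$ be the $k\times k$ matrix of block averages of $G$, and put $\widehat w(u,v)=A_{\lceil ku\rceil,\lceil kv\rceil}$. The distance of SVG, with $n_0=k$, is
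$$d_{\rm sort}(G_1,G_2)=\|A_1-A_2\|_F/k=\|\widehat w_1-\widehat w_2\|_2 .$$

**Proposition 1 (Sorting).** Let $\rho=1$, $w\in\mathcal D$, $G\sim w$ and $t\ge1$. With probability at least $1-e^{-t}$,
$$\|\widehat w-w\|_2\le C\sqrt{t/n}.$$

*Proof sketch.* In mean square, sorting moves a vertex by $O(\sqrt t)$ blocks. Only $e^{O(Nt)}$ assignments have this property, so a union bound handles the dependence between sorting and averaging without a logarithmic loss. See Appendix A.1. □

### 2.2 Signed sorting distance

In a sparse graph, a degree locates its vertex only to within about $(n\rho)^{-1/2}$. To resolve finer scales, we replace block memberships by signed weights that cancel the degree noise on average. The weights adapt deconvolution kernels (Stefanski & Carroll, 1990).

Let $\kappa>0$ solve $\kappa\log(1+\kappa/(n\rho))=\log n$. Then $\kappa\ge\sqrt{n\rho\log n}$, and
$$\kappa\asymp\begin{cases}\sqrt{n\rho\log n},&n\rho\ge\log n,\\[2pt] \log n\big/\log\big(1+\frac{\log n}{n\rho}\big),&n\rho\le\log n.\end{cases}\tag{1}$$
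Rates of the form $1/\kappa$ are known for estimating a one-dimensional mixing distribution from independent binomial or Poisson counts (Vinayak et al., 2019; Miao et al., 2021). Here the counts are dependent, and the target is an $L_2$-distance between bivariate functions of the latent quantiles.

**Graph transformation.** Given $t\ge1$, set
$$T=\lceil8(t+1)\rceil,\quad N=\lfloor n/2\rfloor,\quad \nu=N\rho,\quad s=\Big\lfloor \frac n{8T}\Big\rfloor,\quad k=\Big\lfloor\min\Big\{\frac\kappa{2100},\frac{\sqrt s}2\Big\}\Big\rfloor .$$
Without looking at the edges, choose a reference set $R$ of $N$ vertices and $4T$ further disjoint groups of $s$ vertices. For $i\notin R$, let $y_i$ be the number of neighbours of $i$ in $R$. Define
$$P_y(z)=(1+kz/\nu)^y\ \text{ if }k\le\nu,\qquad P_y(z)=\sum_{j=0}^{8k}\binom yj(kz/\nu)^j\ \text{ if }k>\nu .$$
Put $H_0=0$, $H_k=1$ and, for integers $0<\ell<k$,
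$$H_\ell(y)=\int_{-\infty}^{\ell}\frac1{2\pi}\int_{-1}^1(1-\omega^2)^7P_y(\mathrm i\omega)e^{-\mathrm i\omega x}\,d\omega\,dx.\tag{2}$$
These numbers are real. Extend $H_x(y)$ to $x\in[0,k]$ by linear interpolation. The value $H_x(y_i)$ stands in for the unobserved indicator $\mathbb 1\{kg(U_i)\le x\}$.

For a group $I$, the function $\widehat F(x)=s^{-1}\sum_{i\in I}H_x(y_i)$ runs continuously from $0$ to $1$. For $a=0,\dots,k$, let $x_a$ be the least solution of $\widehat F(x)=a/k$. Define a $k\times s$ matrix, each of whose rows sums to one, by
$$\alpha^I_{ai}=\frac ks\big(H_{x_a}(y_i)-H_{x_{a-1}}(y_i)\big).$$
Two groups $I,J$, with adjacency submatrix $G_{IJ}$, give the *signed histogram*
$$A=\rho^{-1}\alpha^I\,G_{IJ}\,(\alpha^J)^\top.\tag{3}$$

**Proposed graph distance.** In each of $T$ rounds, use four fresh groups of each graph to form histograms $A_1,A_1'$ from $G_1$ and $A_2,A_2'$ from $G_2$. Compute
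$$k^{-1}\sqrt{\max\{0,\langle A_1-A_2,\;A_1'-A_2'\rangle\}}.\tag{4}$$
Let $d_{\rm sgn}(G_1,G_2)$ be the median of these $T$ numbers, capped at one. If $k<2$, set $d_{\rm sgn}=0$. Multiplying independent copies removes the noise energy, as in the tests for aligned graphs of Ghoshdastidar et al. (2020). Given the data-independent table (2), the computation takes polynomially many arithmetic operations. We do not need $d_{\rm sgn}$ to be a metric.

**Proposition 2 (Signed sorting).** Let $w_1,w_2\in\mathcal D$, let $G_1\sim w_1$ and $G_2\sim w_2$ be independent, and let $1\le t\le2n^{1/5}$. With probability at least $1-e^{-t}$,
$$\big|d_{\rm sgn}(G_1,G_2)-\|w_1-w_2\|_2\big|\le C\big(\sqrt{t/n}+1/\kappa\big).$$

*Proof sketch.* The weights localise at scale $1/k$ in expectation, at the cost of a factor $n^{1/20}$ in their fourth moments. Averaging over vertices and the cross product in (4) absorb this factor. See Appendix A.2. □

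### 2.3 Least squares distance

For $\mathcal L$ we use a discretised form of the estimator of Gao et al. (2015) and Klopp et al. (2017). Keep $n$ vertices and put $k=\lceil\sqrt{n\rho}\rceil$. Minimise $\sum_{i<j}(G_{ij}/\rho-\theta_{ij})^2$ over the set $\mathcal Q$ of arrays $\theta_{ij}=Q_{z_iz_j}$, where $z\in[k]^n$ and $Q$ is a symmetric $k\times k$ matrix with entries in $\{0,1/k,\dots,1\}$. Let $\widetilde w$ be the symmetric $n\times n$ step function of a minimiser, with zero diagonal. Set $d_{\rm ls}(G_1,G_2)=\delta_2(\widetilde w_1,\widetilde w_2)$.

**Proposition 3 (Least squares).** Let $w\in\mathcal L$, $G\sim w$ and $t\ge1$. With probability at least $1-e^{-t}$,
$$\delta_2(\widetilde w,w)\le C\Big(\sqrt{t/n}+\sqrt{\log(2n\rho)/(n\rho)}\Big).$$

This is a tail version of Corollary 3.6 of Klopp et al. (2017), and its rate is theirs. Appendix A.3 gives a short proof. Our contribution for $\mathcal L$ is the lower bound.

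## 3 Graph Clustering

We observe independent graphs $G_1\sim w_1,\dots,G_m\sim w_m$, with $m\ge2$. The instance is *$\Delta$-separated* if any two of the graphons are either equal or at distance at least $\Delta$. The true partition groups graphs with equal graphons. The number $K$ of clusters and their sizes are arbitrary.

**Strategy for clustering.** Given one of the distances in Section 2 and a threshold, put the graphs in uniformly random order. Label each graph by the first graph within the threshold of it, where a graph is at distance zero from itself. This assignment rule is borrowed from Calinescu et al. (2005).

### 3.1 Exact recovery

For $\mathcal C\in\{\mathcal D,\mathcal L\}$, let $\Delta^*(\mathcal C)$ be the infimum of all $\Delta>0$ for which some algorithm returns the true partition with probability at least $1-\varepsilon$ on every $\Delta$-separated instance from $\mathcal C$.

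**Theorem 1 (Optimal separation).** Let $m,n\ge2$, $1/n\le\rho\le1$, $0<\varepsilon\le1/10$ and $t=\log(m/\varepsilon)$.

(a) If $\rho=1$ or $t\le n^{1/5}$, then
$$\Delta^*(\mathcal D)\asymp\min\Big\{1,\ \sqrt{\frac tn}+\frac1\kappa\Big\}.$$

(b) With no restriction on $t$,
$$\Delta^*(\mathcal L)\asymp\min\Big\{1,\ \sqrt{\frac tn}+\sqrt{\frac{\log(2n\rho)}{n\rho}}\Big\}.$$

The strategy above, with threshold $\Delta/2$, attains these rates. In (a) it uses $d_{\rm sort}$ if $\rho=1$ and $d_{\rm sgn}$ otherwise. In (b) it uses $d_{\rm ls}$.

*Proof sketch.* The upper bounds follow from Propositions 1–3. The three terms in the lower bounds come from tilting the latent distribution, matching its moments locally, and hiding a bilinear form over $\mathbb F_2$ in a constant graphon. See Appendices A.4–A.5. □

For $\rho=1$, the term $1/\kappa$ is negligible. At fixed $\varepsilon$, part (a) then improves the separation of SVG by a factor of at least $m^2\sqrt{\log n/\log m}$. At fixed separation it allows exponentially many graphs, whereas their condition forces $m\ll(n/\log n)^{1/4}$.

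The theorem also measures the value of Assumption 2. For fixed $m$ and $\varepsilon$, dropping it costs a factor of order $\sqrt{\log n}$ for dense graphs, and $\log n$ when $\rho=n^{-\gamma}$ with $0<\gamma<1$. At bounded average degree, dropping it makes a vanishing separation unattainable.

**Remark on the knowledge of $K$.** The algorithm does not use $K$. If $K$ is known and $\Delta$ is not, single linkage stopped at $K$ clusters has the same guarantee. Indeed, the proof makes every within-cluster distance smaller than every between-cluster distance.

### 3.2 Misclustering rate

The number of misclustered graphs is the least number whose removal makes the estimated and true partitions agree. Let $\mathcal R(\Delta)$ be the minimax expected fraction of misclustered graphs over $\Delta$-separated instances from $\mathcal D$.

**Theorem 2 (Optimal error rate).** Let $\rho=1$, $m\ge2$ and $0<\Delta\le\min\{L,1\}/16$. Then
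$$\tfrac1{12}e^{-Cn\Delta^2}\le\mathcal R(\Delta)\le6e^{-cn\Delta^2}.$$
The upper bound holds for all $\Delta>0$, and is attained by $d_{\rm sort}$ with threshold $\Delta/4$.

*Proof sketch.* Because the order is random, each inaccurate histogram spoils at most one other graph on average. See Appendix A.5. □

In comparison, for two equal clusters, Theorem 1 of SVG bounds the fraction by $O((n_0\Delta)^{-2})$, which is no better than $m^2\log n/(n\Delta^2)$.

## 4 Graph Two-Sample Testing

Given independent $G_1\sim w_1$ and $G_2\sim w_2$, we test $w_1=w_2$ against the alternative that the graphons are at distance at least $\Delta$. A test with both error probabilities at most $\varepsilon$ is exactly a clustering algorithm for $m=2$. Theorem 1 therefore gives the following result.

**Corollary 1 (Optimal testing).** For fixed $\varepsilon\le1/10$ and all $1/n\le\rho\le1$, the smallest detectable separation has order $n^{-1/2}+1/\kappa$ over $\mathcal D$, and order $\sqrt{\log(2n\rho)/(n\rho)}$ over $\mathcal L$. The constants may depend on $\varepsilon$.

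Theorem 3 of SVG requires $\rho=1$ and $\Delta\gg\sqrt{\log n/n}$. Their logarithm is thus unnecessary under their assumptions, and unavoidable once the degree assumption is removed.

## 5 Conclusion

The distance of SVG is rate-optimal for dense graphs when used with $\lfloor\sqrt n\rfloor$ bins. Signed sorting is rate-optimal down to bounded average degree.

Several questions remain. We have not identified sharp constants, and those of signed sorting are too conservative for practical use; we report no experiments. The sparse results assume that $\rho$ is known, and Theorem 1(a) does not cover sparse graphs with $\log(m/\varepsilon)>n^{1/5}$. Finally, the algorithm for $\mathcal L$ is not efficient.

## References

- E. Abbe, S. Li, A. Sly. Learning sparse graphons and the generalized Kesten–Stigum threshold. *Ann. Statist.*, 2023.
- A. Azizpour, R. Ramezanpour, S. Segarra. From moments to models: graphon-mixture learning for mixup and contrastive learning. arXiv:2510.03690, 2025.
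- J. Banks, C. Moore, J. Neeman, P. Netrapalli. Information-theoretic thresholds for community detection in sparse networks. *COLT*, 2016.
- G. Calinescu, H. Karloff, Y. Rabani. Approximation algorithms for the 0-extension problem. *SIAM J. Comput.*, 2005.
- S. Chan, E. Airoldi. A consistent histogram estimator for exchangeable graph models. *ICML*, 2014.
- S. Dan. Two-sample testing for random graphs without vertex correspondence. arXiv:2610.07503, 2026.
- C. Gao, Y. Lu, H. Zhou. Rate-optimal graphon estimation. *Ann. Statist.*, 2015.
- D. Ghoshdastidar, M. Gutzeit, A. Carpentier, U. von Luxburg. Two-sample hypothesis testing for inhomogeneous random graphs. *Ann. Statist.*, 2020.
- Y. Han, J. Jiao, T. Weissman. Local moment matching. *COLT*, 2018.
- O. Klopp, A. Tsybakov, N. Verzelen. Oracle inequalities for network models and sparse graphon estimation. *Ann. Statist.*, 2017.
- L. Lovász. *Large Networks and Graph Limits*. AMS, 2012.
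- P. Massart. The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Ann. Probab.*, 1990.
- Z. Miao, W. Kong, R. Vinayak, W. Sun, F. Han. Fisher–Pitman permutation tests based on nonparametric Poisson mixtures with application to single cell genomics. arXiv:2106.03022, 2021.
- S. Mukherjee, P. Sarkar, L. Lin. On clustering network-valued data. *NeurIPS*, 2017.
- M. Sabanayagam, L. Chennuru Vankadara, D. Ghoshdastidar. Graphon based clustering and testing of networks: algorithms and theory. *ICLR*, 2022. arXiv:2110.02722.
- R. Sogan, T. Rebafka. Low-complexity and consistent graphon estimation from multiple networks. *AISTATS*, 2026.
- L. Stefanski, R. Carroll. Deconvoluting kernel density estimators. *Statistics*, 1990.
- A. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.
- R. Vinayak, W. Kong, G. Valiant, S. Kakade. Maximum likelihood estimation for learning populations of parameters. *ICML*, 2019.

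## A Proofs of theoretical results

Besides the inequalities of Hoeffding, Bernstein and McDiarmid, we use three standard facts.

- **DKW inequality** (Massart, 1990). The empirical distribution function of $N$ i.i.d. variables is uniformly within $x$ of the true one with probability at least $1-2e^{-2Nx^2}$.
- If $\mathbb Ee^{xX}\le e^{x^2\sigma^2/2}$ for all real $x$, we say that $X$ has variance proxy $\sigma^2$. Then $\mathbb Ee^{X^2/(4\sigma^2)}\le\sqrt2$.
- $1-\mathrm{TV}(P,Q)\ge\frac12e^{-\mathrm{KL}(P\|Q)}$ (Tsybakov, 2009, Chapter 2).

### A.1 Proposition 1

We first control the sorting step, and then the bias and noise of the block averages. Let $r_i$ be the rank of vertex $i$ in the degree order.

**Lemma 1 (Accuracy of ranks).** With probability at least $1-4e^{-t}$, we have $\sum_{i}(U_i-r_i/N)^2\le Ct$.

**Proof.** Let $D_i=\deg(i)/(N-1)$. Given $U_i$, the degree is binomial, so $D_i-g(U_i)$ has variance proxy $1/(4(N-1))$. By Jensen's inequality, which needs no independence across $i$,
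$$\mathbb E\exp\Big(\frac{N-1}N\sum_i(D_i-g(U_i))^2\Big)\le\sqrt2 .$$
Hence $\sum_i(D_i-g(U_i))^2\le2t$, except with probability $\sqrt2e^{-t}$. Writing $U_{(r)}$ and $D_{(r)}$ for order statistics, Assumption 2 gives
$$\lambda|U_i-U_{(r_i)}|\le|g(U_i)-D_i|+|D_{(r_i)}-g(U_{(r_i)})|.$$
Sorting two vectors does not increase their Euclidean distance, so $\sum_i(U_i-U_{(r_i)})^2\le8t/\lambda^2$. Finally, DKW gives $\sum_r(U_{(r)}-r/N)^2\le t/2$, except with probability $2e^{-t}$. □

**Proof of Proposition 1.** Let $\widehat z_i=\lceil r_i/h\rceil$. Since $k^2\le N$, we have $N-kh<k\le h$ and $kh\ge N/2$. It follows that $|\widehat z_i-kr_i/N|\le2$. On the event of Lemma 1, the vector $z=\widehat z$ therefore satisfies
$$\sum_i(z_i-kU_i)^2\le C_1Nt.\tag{5}$$

*Bias.* Let $P_{ij}=w(U_i,U_j)$ for $i\ne j$ and $P_{ii}=0$. Let $\bar P$ be its matrix of block averages under $\widehat z$. The zero diagonal changes each diagonal block average by at most $1/h$. Assumption 1, Jensen's inequality and (5) give
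$$\frac1{k^2}\sum_{a,b}\big(\bar P_{ab}-w(\tfrac ak,\tfrac bk)\big)^2\le\frac C{kh}\sum_i\big(U_i-\tfrac{\widehat z_i}k\big)^2+\frac{2}{kh^2}\le\frac{Ct}{k^2}.$$

*Noise.* Condition on $U$. Let $\mathcal Z$ be the set of integer vectors that satisfy (5) and use each label in $[k]$ exactly $h$ times. This set depends only on $U$, and
$$|\mathcal Z|\le e^{C_1Nt}\prod_i\sum_{j\in\mathbb Z}e^{-(j-kU_i)^2}\le e^{C_1Nt}3^N .$$
For fixed $z\in\mathcal Z$, let $E^z$ be the matrix of block averages of $G-P$. Its entries with $a\le b$ are independent and have variance proxy $1/(2h^2)$. Hence
$$\mathbb E\exp(h^2\|E^z\|_F^2/4)\le2^{k^2}\le2^N.$$
By a union bound, $\max_{z\in\mathcal Z}h^2\|E^z\|_F^2\le CNt$, except with probability $e^{-t}$. When $\widehat z\in\mathcal Z$, this gives $k^{-2}\|E^{\widehat z}\|_F^2\le Ct/N$.

Now $A=\bar P+E^{\widehat z}$, and $w$ differs from its grid values by at most $\sqrt2L/k$. Since $k^2\ge n/4$, the claimed bound holds with probability at least $1-5e^{-t}$. Replacing $t$ by $t+2\le3t$ completes the proof. □

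### A.2 Proposition 2

The proof has four steps.

1. We bound the moments of $P_y$ (Lemma 2).
2. We show that $H_\ell$ acts as an indicator on average (Lemma 3).
3. We bound the bias and covariance of one signed histogram (Lemma 4).
4. We analyse (4) and take the median.

We may assume that $n$ exceeds a sufficiently large constant, since both quantities in the proposition lie in $[0,1]$. Then $k\ge2$ and $s\ge cn^{4/5}$, and it suffices to prove an error bound $C/k$. Put $M=n^{1/20}$. By (1), $k^2\le Cn\rho\log^2n$. Also $k\le\sqrt n$, so
$$\frac{Mk^3}{\rho s^2}\le Cn^{-1/20}\log^2n=o(1).\tag{6}$$

**The reference set.** Let $g_R(u)=N^{-1}\sum_{j\in R}w(u,U_j)$ and $\phi=g_R-g$. As $\phi$ is Lipschitz, $\|\phi\|_\infty\le\|\phi\|_2+\|\phi'\|_2$. Both $\phi$ and $\phi'$ are averages of $N$ independent centred elements of $L_2$, so $\mathbb E\|\phi\|_\infty\le(1+L)/\sqrt N$. McDiarmid's inequality and $k^2\le Cn/t$ show that
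$$k\|g_R-g\|_\infty\le C\tag{7}$$
with probability at least $1-e^{-t}/4$.

In Lemmas 2–4 we condition on positions $(U_j)_{j\in R}$ satisfying (7). The pairs $(U_i,y_i)$, $i\notin R$, are then i.i.d. We write $\mathbb E_u$ for expectation over $y=y_i$ given $U_i=u$. Under this law, $y$ is a sum of independent Bernoulli variables with means $p_j=\rho w(u,U_j)$, and $\sum_jp_j=\nu g_R(u)\le\nu$. In particular,
$$\mathbb E_ux^y\le\exp\big((x-1)\nu g_R(u)\big)\qquad\text{for }x\ge0.\tag{8}$$

**Lemma 2 (Moments).** Let $Z(z)=e^{-kzg(u)}P_y(z)$. For complex $|z|\le2$, we have $|\mathbb E_uZ(z)|\le C$ and $\mathbb E_u|Z(z)|^4\le CM$.

**Proof.** Put $\zeta=kz/\nu$. Then $\mathbb E_u(1+\zeta)^y=\prod_j(1+\zeta p_j)$, with $|\zeta p_j|\le2k/N$. The inequality $|1+x|\le\exp(\operatorname{Re}x+|x|^2/2)$ and (7) give
$$\big|e^{-kzg(u)}\mathbb E_u(1+\zeta)^y\big|\le\exp\big(2k\|g_R-g\|_\infty+2k^2/N\big)\le C.$$
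This proves the first claim when $k\le\nu$. When $k>\nu$, use $\mathbb E_u\binom yj\le\nu^j/j!$. Truncation then changes the mean of $Z$ by at most
$$e^{2k}\sum_{j>8k}\frac{(2k)^j}{j!}\le e^{2k-8k+2ek}\le1 .$$

For the fourth moment, first let $k\le\nu$. Then $|\zeta|\le2$, so $|1+\zeta|^4\le1+4\operatorname{Re}\zeta+18|\zeta|^2$. By (7) and (8),
$$\mathbb E_u|Z|^4\le\exp\big(8k\|g_R-g\|_\infty+72k^2/\nu\big)\le Ce^{72k^2/\nu}.$$
If $k>\nu$, then $|P_y(z)|\le(2k/\nu)^{8k}2^y$, and (8) gives $\mathbb E_u|Z|^4\le e^{23k}(2k/\nu)^{32k}$.

In each case the bound is at most $C\exp(104\,k\log(1+k/\nu))$. Since $\nu\ge n\rho/3$ and $k\le\kappa/2100$, we have $k\log(1+k/\nu)\le(\log n)/2100$. The claim follows. □

Define
$$\eta_\ell=H_\ell(y)-\mathbb 1\{kg(u)\le\ell\},\qquad\psi_\ell(y)=H_\ell(y)-H_{\ell-1}(y),\qquad e_\ell(u)=(1+|\ell-kg(u)|)^{-5}.$$

**Lemma 3 (Localisation).** If $X=\eta_\ell$ with $0\le\ell\le k$, or $X=\psi_\ell(y)$ with $\ell\in[k]$, then
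$$|\mathbb E_uX|\le Ce_\ell(u),\qquad\mathbb E_uX^4\le CMe_\ell(u)^4.$$

**Proof.** For an entire function $Y$ with $Y(0)=1$, let $\|Y\|$ be the mean of $|Y|$ on the circle $|z|=2$. Put
$$\Phi_Y(x)=\frac1{2\pi}\int_{-1}^1(1-\omega^2)^7Y(\mathrm i\omega)e^{-\mathrm i\omega x}d\omega .$$
Cauchy's formula bounds $Y$ and its first six derivatives on $|z|\le1$ by $C\|Y\|$. Six integrations by parts give $|\Phi_Y(x)|\le C\|Y\|(1+|x|)^{-6}$. Fourier inversion gives $\int\Phi_Y=1$. Therefore
$$\Big|\int_{-\infty}^x\Phi_Y-\mathbb 1\{x\ge0\}\Big|\le C\|Y\|(1+|x|)^{-5}.$$

For $0<\ell<k$, definition (2) reads $H_\ell(y)=\int_{-\infty}^{\ell-kg(u)}\Phi_Z$. Apply the last display to $Y=\mathbb E_uZ$ and to $Y=Z$. Lemma 2 and Jensen's inequality give $\|\mathbb E_uZ\|\le C$ and $\mathbb E_u\|Z\|^4\le CM$, which proves the claims for $\eta_\ell$. At the endpoints, $\eta_k=0$ and $|\eta_0|\le e_0(u)$.

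Finally, $\psi_\ell=\eta_\ell-\eta_{\ell-1}+\mathbb 1\{\ell-1<kg(u)\le\ell\}$. Both $e_{\ell-1}$ and this indicator are at most $32e_\ell$. □

Let $\mathcal F$ be generated by all latent positions and all counts $y_i$. Given $\mathcal F$, the edges outside $R$ are independent with means $\rho w(U_i,U_j)$. Put $W_{ab}=w(a/k,b/k)$, and regard $A$ as a vector when taking covariances.

**Lemma 4 (One signed histogram).** With probability at least $0.95$, the matrix (3) satisfies
$$\|\mathbb E[A\mid\mathcal F]-W\|_F\le C\qquad\text{and}\qquad\|\operatorname{Cov}(A\mid\mathcal F)\|_F\le1.$$

**Proof.** Let $F$ be the distribution function of $g(U)$. It is $1/\lambda$-Lipschitz, has slope at least $1/L$ on $[g(0),g(1)]$, and satisfies $F(g(u))=u$. In particular, $\int_0^1e_\ell(u)\,du\le C/k$.

*Step 1: quantiles.* By Lemma 3, the average of $\eta_\ell$ over a group has mean at most $C/k$ in absolute value. Its fourth central moment is at most
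$$C\big(s^{-3}\mathbb E\eta_\ell^4+s^{-2}(\mathbb E\eta_\ell^2)^2\big)\le CM/(sk)^2 .$$
By Markov's inequality and a union bound over $\ell$, all these averages are within $1/k$ of their means, except with probability $CMk^3/s^2=o(1)$.

By DKW, the group averages of $\mathbb 1\{kg(U_i)\le\ell\}$ are all within $1/k$ of $F(\ell/k)$, except with probability $2e^{-2s/k^2}\le2e^{-8}$. Interpolating, we obtain an event $\mathcal E$ of probability at least $0.99$ on which both $I$ and $J$ satisfy
$$\sup_{x\in[0,k]}|\widehat F(x)-F(x/k)|\le C/k .$$
On $\mathcal E$, we thus have $|kF(x_a/k)-a|\le C$ for all $a$.

The difference $H_{x_a}-H_{x_{a-1}}$ is a linear combination of the $\psi_\ell$ with coefficients in $[-1,1]$. It involves only those $\ell$ for which $[\ell-1,\ell]$ meets the segment between $x_{a-1}$ and $x_a$. Hence, on $\mathcal E$,
$$\alpha^I_{ai}=\frac ks\sum_{\ell\in\mathcal N_a}\theta_{a\ell}\psi_\ell(y_i),\qquad|\theta_{a\ell}|\le1,\qquad\mathcal N_a=\{\ell\in[k]:|kF(\ell/k)-a|\le C_1\},\tag{9}$$
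and likewise for $J$. The coefficients are random, but the sets $\mathcal N_a$ are deterministic.

Put $r_a(u)=1+|ku-a|$ and $\pi_\ell=(1+\operatorname{dist}(\ell,[kg(0),kg(1)]))^{-2}$. For $\ell\in\mathcal N_a$, we have $|ku-a|\le|kg(u)-\ell|/\lambda+C_1$. Also, at most $2C_1L+1$ elements of $\mathcal N_a$ lie in $[kg(0),kg(1)]$. Therefore
$$e_\ell(u)\le C\pi_\ell\,r_a(u)^{-3}\quad(\ell\in\mathcal N_a),\qquad\sum_{\ell\in\mathcal N_a}\pi_\ell\le C.\tag{10}$$

*Step 2: bias.* Let $B=\mathbb E[A\mid\mathcal F]-W$. The rows of $\alpha^I$ and $\alpha^J$ sum to one. So on $\mathcal E$, (9) gives $|B_{ab}|\le\sum_{\ell\in\mathcal N_a,\ell'\in\mathcal N_b}|V_{\ell\ell'}|$, where
$$V_{\ell\ell'}=\frac{k^2}{s^2}\sum_{i\in I,j\in J}\psi_\ell(y_i)\psi_{\ell'}(y_j)\big(w(U_i,U_j)-W_{ab}\big).$$
We have $|w(u,v)-W_{ab}|\le(L/k)r_a(u)r_b(v)$. Expand $V_{\ell\ell'}^2$ and first condition on $U$, given which the counts are independent. This yields $\mathbb EV_{\ell\ell'}^2\le(L/k)^2\Gamma_{a\ell}\Gamma_{b\ell'}$, where
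$$\Gamma_{a\ell}=\frac{k^2}{s^2}\sum_{i,i'\in I}\mathbb E\Big[\big|\mathbb E[\psi_\ell(y_i)\psi_\ell(y_{i'})\mid U]\big|\,r_a(U_i)r_a(U_{i'})\Big].$$
Separate the terms $i\ne i'$ from the terms $i=i'$. Lemma 3 and (10) give
$$\Gamma_{a\ell}\le C\pi_\ell^2\Big[k^2\Big(\int r_a^{-2}\Big)^2+\frac{k^2\sqrt M}s\int r_a^{-4}\Big]\le C\pi_\ell^2\Big(1+\frac{k\sqrt M}s\Big)\le C\pi_\ell^2 .$$
By Minkowski's inequality and (10), $\mathbb E[\mathbb 1_{\mathcal E}B_{ab}^2]\le C/k^2$. Thus $\mathbb E[\mathbb 1_{\mathcal E}\|B\|_F^2]\le C$.

*Step 3: covariance.* Each edge has conditional variance at most $\rho$, so
$$0\preceq\operatorname{Cov}(A\mid\mathcal F)\preceq\rho^{-1}\,\alpha^I(\alpha^I)^\top\otimes\alpha^J(\alpha^J)^\top.\tag{11}$$
Let $\Psi_a=\sum_{\ell\in\mathcal N_a}|\psi_\ell|$. On $\mathcal E$, we have $|\alpha^I_{ai}|\le(k/s)\Psi_a(y_i)$. Lemma 3, (10) and Minkowski's inequality give $\mathbb E_u\Psi_a^4\le CMr_a(u)^{-12}$.

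Put $\gamma_{ab}=\int r_a^{-3}r_b^{-3}$. Then $\gamma_{ab}\le C/k$. Moreover, $\sum_{a,b}\gamma_{ab}\le C$, because $\sum_ar_a(u)^{-3}\le C$ for every $u$. Hence
$$\mathbb E\big[\mathbb 1_{\mathcal E}\|\alpha^I(\alpha^I)^\top\|_F^2\big]\le\frac{k^4}{s^4}\sum_{a,b}\mathbb E\Big(\sum_{i\in I}\Psi_a(y_i)\Psi_b(y_i)\Big)^2\le\frac{CMk^4}{s^4}\sum_{a,b}\big(s^2\gamma_{ab}^2+s\gamma_{ab}\big)\le\frac{CMk^3}{s^2}.$$
The same holds for $J$. The Frobenius norm is monotone on positive semidefinite matrices. So (11), Cauchy–Schwarz and (6) give
$$\mathbb E[\mathbb 1_{\mathcal E}\|\operatorname{Cov}(A\mid\mathcal F)\|_F]\le CMk^3/(\rho s^2)=o(1).$$
Markov's inequality, applied here and in Step 2, proves the lemma. □

**Proof of Proposition 2.** Condition on reference positions satisfying (7) in both graphs, and let $\mathcal F$ now refer to both. Consider one round, and write $\Theta=W_1-W_2$ and $\vartheta=\|\Theta\|_F$.

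With probability at least $0.8$, Lemma 4 applies to all four histograms. Given $\mathcal F$, the vectors $A_1-A_2$ and $A_1'-A_2'$ are independent. On this event, their means $\mu,\mu'$ are within $C$ of $\Theta$, and their covariances $\Sigma,\Sigma'$ have Frobenius norm at most $2$. Their inner product $S$ therefore satisfies
$$|\mathbb E[S\mid\mathcal F]-\vartheta^2|\le C(1+\vartheta),$$
$$\operatorname{Var}(S\mid\mathcal F)=\mu^\top\Sigma'\mu+\mu'^\top\Sigma\mu'+\operatorname{tr}(\Sigma\Sigma')\le C(1+\vartheta)^2.$$
By Chebyshev's inequality, $|S-\vartheta^2|\le C(1+\vartheta)$ with overall probability at least $3/4$. This implies $|\sqrt{\max\{0,S\}}-\vartheta|\le C$. Also $|\vartheta/k-\|w_1-w_2\|_2|\le2\sqrt2L/k$. Thus (4) has error at most $C/k$ with probability at least $3/4$.

Given the reference positions, the rounds are independent. By Hoeffding's inequality, the median has error at most $C/k$, except with probability $e^{-T/8}\le e^{-t-1}$. Adding the failure probabilities of (7) gives a total of at most $e^{-t-1}+e^{-t}/2\le e^{-t}$. □

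### A.3 Proposition 3

Condition on $U$, and let $\theta^*_{ij}=w(U_i,U_j)$ for $i<j$. Taking $z_i=\lceil kU_i\rceil$ and rounding the grid values of $w$ gives $\bar\theta\in\mathcal Q$ with $\|\bar\theta-\theta^*\|_\infty\le C/k$. Moreover,
$$\log|\mathcal Q|\le n\log k+k^2\log(k+1)\le Cn\log(2n\rho).$$

The entries of $\xi=G/\rho-\theta^*$ are independent and centred, with variance and absolute value at most $1/\rho$. Put $x=\log|\mathcal Q|+t$. By Bernstein's inequality, with probability at least $1-e^{-t}$,
$$\langle\xi,\theta-\bar\theta\rangle\le\|\theta-\bar\theta\|\sqrt{2x/\rho}+x/\rho\qquad\text{for all }\theta\in\mathcal Q.$$
The minimiser satisfies $\|\widehat\theta-\theta^*\|^2\le\|\bar\theta-\theta^*\|^2+2\langle\xi,\widehat\theta-\bar\theta\rangle$. Combining these inequalities and using $n\rho\ge1$,
$$\frac{\|\widehat\theta-\theta^*\|^2}{n^2}\le C\Big(\frac1{k^2}+\frac x{n^2\rho}\Big)\le C\Big(\frac{\log(2n\rho)}{n\rho}+\frac tn\Big).$$
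After ordering the vertices by $U_i$, DKW shows that the step function of $\theta^*$ is within $C\sqrt{t/n}$ of $w$ in $L_2$, except with probability $2e^{-t}$. This includes the zero diagonal, which contributes at most $n^{-1/2}$. Apply the triangle inequality and replace $t$ by $t+2$. □

### A.4 Graphons that are hard to distinguish

Let $\mathbb P_w$ be the law of $G\sim w$ on exactly $n$ vertices. We construct one pair of graphons for each term in Theorem 1.

Put $b=\min\{L,1\}/4$. For a density $f:[0,1]\to[1/2,3/2]$ with quantile function $q_f$, define
$$w_f(u,v)=\tfrac14+b\,(q_f(u)+q_f(v)).$$
The slopes of $q_f$ lie in $[2/3,2]$, so $w_f\in\mathcal D$, with values in $[1/4,3/4]$. To sample from $w_f$, one may draw $X_i$ i.i.d. from $f$ and use edge probabilities $\rho(\frac14+b(X_i+X_j))$. Let $f_0\equiv1$.

**Lemma 5 (Tilting).** For $0<\theta\le1/2$, there are $w,w'\in\mathcal D$ with $\|w-w'\|_2\ge\delta_2(w,w')\ge b\theta/2$ and $\mathrm{KL}(\mathbb P_{w'}\|\mathbb P_w)\le n\theta^2$.

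**Proof.** Take $w=w_{f_0}$ and $w'=w_f$, with $f(x)=1+\theta\operatorname{sign}(x-\frac12)$. The integrals of the two graphons differ by $b\theta/2$, which bounds $\delta_2$ from below. By data processing, the divergence is at most $n\,\mathrm{KL}(f\|f_0)\le n\theta^2$. □

The next construction applies local moment matching (Han et al., 2018) one vertex at a time.

**Lemma 6 (Moment matching).** There are $w,w'\in\mathcal D$ with $\|w-w'\|_2\ge c/\kappa$ and $\mathrm{TV}(\mathbb P_w,\mathbb P_{w'})\le n^{-2}$.

**Proof.** Let $D,Q\ge1$ be integers. We use the classical fact that $\operatorname{sign}\sin((D+1)\arccos x)$ is orthogonal on $[-1,1]$ to every polynomial $p$ of degree less than $D$. To see this, substitute $x=\cos\omega$. Then $p(\cos\omega)\sin\omega$ is a sine polynomial of degree at most $D$, while the sine series of $\operatorname{sign}\sin((D+1)\omega)$ has only frequencies divisible by $D+1$.

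Split $[0,1]$ into $Q$ equal intervals, and let $\phi$ be an affinely reparametrised copy of this sign function on each. Take $f=1+\phi/2$, $w=w_{f_0}$ and $w'=w_f$.

*Separation.* The distribution functions of $f$ and $f_0$ differ by a function with slope $\pm1/2$ on each of $Q(D+1)$ pieces. A piece of length $x$ contributes at least $x^2/8$ to its $L_1$ norm, so this norm is at least $1/(8Q(D+1))$. The norm also equals $\|q_f-q_{f_0}\|_1$. Hence
$$\|w-w'\|_2\ge\sqrt2\,b\,\|q_f-q_{f_0}\|_2\ge\frac{b}{8Q(D+1)}.$$

*Total variation.* Change the density of $X_i$ from $f_0$ to $f$, one vertex at a time. At step $i$, condition on the other positions and on the edges not meeting $i$. Given $X_i=x$, the edges at $i$ have a product law $\Pi_x$, with means $p_j(x)=\rho(\frac14+b(x+X_j))$.

Fix one of the $Q$ intervals $I$ and a point $x_0\in I$. Put
$$c_j=\frac{\rho^2b^2}{p_j(x_0)(1-p_j(x_0))}\le\rho.$$
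Cauchy–Schwarz with respect to $\Pi_{x_0}$ gives
$$\Big\|\int_I\Pi_x\phi(x)dx\Big\|_1^2\le\iint_{I^2}\phi(x)\phi(x')\prod_{j\ne i}\big(1+c_j(x-x_0)(x'-x_0)\big)dx\,dx'\le\sum_{r\ge0}\frac{(n\rho)^r}{r!}\mu_r^2,$$
where $\mu_r=\int_I(x-x_0)^r\phi(x)dx$. These moments vanish for $r<D$, and $|\mu_r|\le Q^{-r-1}$.

Put $v=n\rho/Q^2$. Summing over intervals and vertices, we obtain, for $D\ge v$,
$$\mathrm{TV}(\mathbb P_w,\mathbb P_{w'})\le n\Big(\sum_{r\ge D}\frac{v^r}{r!}\Big)^{1/2}\le n\Big(\frac{ev}D\Big)^{D/2}.$$

If $n\rho\ge\log n$, take $Q=\lceil\sqrt{n\rho/\log n}\rceil$ and $D=\lceil e^2\log n\rceil$. The bound is then at most $ne^{-D/2}\le n^{-2}$.

If $n\rho<\log n$, then $\kappa>n\rho\ge1$. Take $Q=1$ and $D=\lceil6\kappa\rceil$. Now $D/(ev)\ge1+\kappa/(n\rho)$, so the bound is at most $n^{-2}$ by the definition of $\kappa$.

In both cases $Q(D+1)\le C\kappa$. □

The last construction is a smoothed block model. Banks et al. (2016) showed, at bounded degree, that models with $k$ blocks can remain undetectable up to a signal strength involving $\log k$. The expansion over even subgraphs below is also standard; see Dan (2026). We obtain a bound uniform in $n$, $\rho$ and $k$ by counting these subgraphs according to their rank over $\mathbb F_2$.

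**Lemma 7 (Hidden bilinear form).** Let $w\equiv1/2$. There is $w'\in\mathcal L$ with $\delta_2(w,w')\ge c\sqrt{\log(2n\rho)/(n\rho)}$ and $\mathrm{TV}(\mathbb P_w,\mathbb P_{w'})\le1/4$.

**Proof.** Let $k=4^p\ge256$ with $p$ an integer, and let $0<\tau\le1/2$ satisfy
$$24\,n\rho\tau^2\le\log k.\tag{12}$$
Index $k$ equal subintervals of $[0,1]$ by $\mathbb F_2^p\times\mathbb F_2^p$, and let $(x(u),y(u))$ be the index of the interval containing $u$. With $\sigma(u)=\sin(2\pi ku)$, define
$$w'(u,v)=\tfrac12+\tau\,\sigma(u)\sigma(v)\,(-1)^{x(u)\cdot y(v)+x(v)\cdot y(u)}.$$
Since $\sigma$ vanishes at the interval endpoints, $w'$ is $2\pi k\tau$-Lipschitz. Also $\delta_2(w,w')=\tau/2$.

*Expansion.* For a graph $F$ on $[n]$, let $|F|$ be its number of edges. Parseval's identity under the product measure $\mathbb P_w$ gives
$$\chi^2(\mathbb P_{w'}\|\mathbb P_w)=\sum_{F\ne\emptyset}\Big(\frac{2\rho}{1-\rho/2}\Big)^{|F|}\Big(\mathbb E\prod_{ij\in F}\big(w'(U_i,U_j)-\tfrac12\big)\Big)^2.$$
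The variable $\sigma(U)$ is symmetric, bounded by one, and independent of $(x(U),y(U))$. So only *even* graphs, those with all degrees even, contribute.

Let $B$ be the adjacency matrix of $F$, and $r(F)$ its rank over $\mathbb F_2$. Each of the $p$ coordinates contributes a factor $\mathbb E(-1)^{\xi^\top B\xi'}=2^{-r(F)}$, where $\xi,\xi'$ are independent and uniform in $\mathbb F_2^n$. With $\eta=4\rho\tau^2\le1$, it follows that
$$\chi^2\le\sum_{r\ge1}k^{-r}S_r,\qquad S_r=\sum_{F\text{ even},\ r(F)=r}\eta^{|F|}.$$

*Counting.* Choose a set $R$ of $r$ vertices whose rows form a basis of the row space of $B$. By symmetry, the columns in $R$ span the column space. Hence $B_{RR}$ is invertible and $B=B_{\cdot R}B_{RR}^{-1}B_{R\cdot}$. Thus $F$ is determined by $R$ and the edges meeting $R$.

Let $j$ be the number of these edges, and $v$ the number of vertices outside $R$ that they touch. No vertex of $R$ is isolated, and every non-isolated vertex of an even graph has degree at least two. So $|F|\ge r+v$, and clearly $|F|\ge j$. For any $q\in[\eta,1]$, we get $\eta^{|F|}\le(\eta/q)^{r+v}q^j$. Summing over $R$ and over all sets of edges meeting $R$,
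$$S_r\le\binom nr\Big(\frac\eta q\Big)^r(1+q)^{\binom r2}\Big[1+\frac\eta q\big((1+q)^r-1\big)\Big]^{n-r}.$$
Use $\binom nr\le(en/r)^r$ and distinguish two cases.

- If $r\eta\le1$, the choice $q=1/r$ gives $S_r\le(e^{3/2}n\eta\,e^{(e-1)n\eta})^r$.
- If $r\eta>1$, the choice $q=\eta$ gives $S_r\le(en\eta\,e^{n\eta})^r$.

Since $n\eta\le e^{n\eta-1}$, both bounds are at most $(2e^{3n\eta})^r$, which is at most $(2\sqrt k)^r$ by (12). Hence $\chi^2\le\sum_{r\ge1}8^{-r}=1/7$, and $\mathrm{TV}\le\frac12\sqrt{\chi^2}\le1/4$.

*Parameters.* Let $k$ be the least power of $4$ with $k\ge256(n\rho)^{1/4}$, and let $\tau=c\sqrt{\log(2n\rho)/(n\rho)}$. Then $\log k\ge\frac14\log(2n\rho)$ and $k\tau\le1024c\sqrt{\log(2n\rho)}\,(n\rho)^{-1/4}$. For small enough $c$, we have (12), $\tau\le1/2$ and $2\pi k\tau\le L$ for all $n\rho\ge1$. □

**Remark.** The total variation bound is unchanged if $\sigma$ is replaced by its sign. This gives a $2k$-step graphon at distance $\tau$ from $w$, where we may take $\tau^2\asymp\min\{1,\log k/(n\rho)\}$. The two-point method then gives a lower bound of order $\min\{\rho^2,\rho\log k/n\}$ for estimating $\rho w$ over step graphons in squared $\delta_2$-distance. This is the term by which the upper bound (18) and the lower bound (19) of Klopp et al. (2017) differ.

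### A.5 Graph clustering

**Proof of Theorem 1.** *Upper bounds.* All graphon distances are at most one, so $\Delta^*\le1$. For $d_{\rm sort}$ and $d_{\rm ls}$, apply Proposition 1 or 3 to each graph and use the triangle inequality. The failure probability is at most $me^{-t}=\varepsilon$. For $d_{\rm sgn}$, apply Proposition 2 with parameter $2t$ to each pair. The failure probability is at most $m^2e^{-2t}\le\varepsilon$.

If $\Delta$ is a large enough multiple of the relevant error bound, all estimated distances then have error less than $\Delta/2$. Two graphs are within the threshold exactly when they share a graphon, so the output is the true partition.

*Lower bounds.* Take two graphons $w,w'$ in the class, at distance at least $\Delta$. Let $\beta=(1-\mathrm{TV}(\mathbb P_w,\mathbb P_{w'}))/2$ be the Bayes error for deciding between them from one graph. Let $G_1\sim w$, and choose the graphon of every other graph by an independent fair coin.

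The true partition determines all $m-1$ coins. Their posterior distribution is a product, so every algorithm succeeds with probability at most $(1-\beta)^{m-1}$.

For the pairs in Lemmas 6 and 7, $\beta\ge3/8>\varepsilon$. This gives the second terms in (a) and (b).

For the first term, use Lemma 5 with $\theta=\min\{1/2,\sqrt{t/(10n)}\}$. This pair lies in both classes, and $\beta\ge\frac14e^{-t/10}$. Since $e^t=m/\varepsilon\ge20$,
$$(m-1)\beta\ge\frac\varepsilon8e^{9t/10}\ge1.8\,\varepsilon .$$
The failure probability is therefore at least $1-e^{-1.8\varepsilon}>\varepsilon$. Taking the larger of the two lower bounds in each class completes the proof. □

**Proof of Theorem 2.** *Upper bound.* Call $G_i$ *good* if $\|\widehat w_i-w_i\|_2\le\Delta/8$, and *bad* otherwise. By Proposition 1, each graph is bad with probability at most $e^{1-cn\Delta^2}$.

Let $S_\ell$ be the set of good graphs in cluster $\ell$. Its members are within $\Delta/4$ of each other. Let $B_\ell$ be the set of graphs outside $S_\ell$ that are within $\Delta/4$ of some member of $S_\ell$. No graph is within $\Delta/4$ of good graphs from two clusters, since their graphons would then be within $3\Delta/4$. Hence the sets $B_\ell$ are disjoint and contain only bad graphs.

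If the first element of $S_\ell\cup B_\ell$ in the random order lies in $S_\ell$, it becomes the label of all of $S_\ell$. Remove every bad graph, and every nonempty $S_\ell$ for which this fails. The two partitions agree on the remaining graphs. Given the data, the expected number of good graphs removed is
$$\sum_{\ell:\,S_\ell\neq\emptyset}|S_\ell|\frac{|B_\ell|}{|S_\ell|+|B_\ell|}\le\sum_\ell|B_\ell|,$$
which is at most the number of bad graphs. The expected misclustered fraction is thus at most $2e^{1-cn\Delta^2}\le6e^{-cn\Delta^2}$.

*Lower bound.* Use Lemma 5 with $\theta=2\Delta/b\le1/2$, and choose the graphon of every graph by an independent fair coin. Consider $\lfloor m/2\rfloor\ge m/3$ disjoint pairs of graphs. For each pair, any decision on whether its members share a cluster is wrong with probability at least $\beta\ge\frac14e^{-4n\Delta^2/b^2}$, even if one member's coin is revealed. Each wrong decision forces the removal of a graph from that pair. The expected misclustered fraction is therefore at least $\beta/3$. □
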